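\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\biboptions{numbers,sort&compress}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\begin{document}

\begin{frontmatter}

\title{A short derivation of the stationary distributions in the Geo/Geo/1 queue with multiple working vacations under threshold and mixed strategies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper gives a short proof of the two theorems of Yang, Hou, Wu and Liu on the stationary distribution of the Geo/Geo/1 queue with multiple working vacations and balking. Both follow from one flow identity for the tail probabilities of the vacation states. In the observable queue we obtain a closed form for every pair of non-negative thresholds, with no condition on the load. It yields the earlier formulas, with one misprinted exponent corrected, and it also covers a parameter case in which they are undefined. In the partially observable queue, under the original stability condition, the proof is a direct substitution and needs no matrix-geometric theory.
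\end{abstract}

\begin{keyword}
Geo/Geo/1 queue\sep Multiple working vacations\sep Threshold strategies\sep Stationary distribution\sep Cut equations
\end{keyword}

\end{frontmatter}

\section{Introduction}

When customers may refuse to enter a queue, the long-run value of a joining strategy is computed from the stationary distribution that the strategy produces. This line of research began with Naor \cite{Naor} and is surveyed by Hassin and Haviv \cite{HH}. Burnetas and Economou \cite{BE} treated a server with setup times, where the joining threshold depends on the state of the server and the stationary distribution is found by solving difference equations.

Servi and Finn \cite{SF} introduced working vacations, during which service continues at another rate. Tian et al.\ \cite{TML} solved the discrete-time model without balking by the matrix-geometric method. Ye et al.\ \cite{Ye} expressed the distribution of a finite-buffer model as a combination of two matrix-geometric vectors. Strategic customers in discrete time were studied by Wang et al.\ \cite{WWZ} for a single working vacation, by Gao and Wang \cite{GW} for delayed vacations, and by Yu and Alfa \cite{YA} for working vacations with Bernoulli interruption.

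Yang et al.\ \cite{YHWL} considered the Geo/Geo/1 queue with multiple working vacations and proved two theorems. Their Theorem 3.1 gives the stationary distribution of the observable queue under a threshold strategy. Its proof starts from twelve groups of balance equations, solves three second-order difference equations, one of them nonhomogeneous, and determines eight constants. Their Theorem 4.1 gives the distribution of the partially observable queue under a mixed strategy. Its proof solves a matrix quadratic equation and then a boundary system. We know of no shorter earlier proof of these two theorems.

The ideas we use have precedents. The balance of probability flow across a cut is classical; see Kelly \cite[Chapter 1]{Kelly}. Li \cite{Li} took tail probabilities as the unknowns in several models, including the M/M/1 queue with ordinary vacations. Doroudi et al.\ \cite{DFH} solved chains with one-way phase changes one phase at a time, leaving the non-repeating states to a finite linear system. Closest to our argument is the analysis of the M/M/$c$ queue with setup times by Phung-Duc \cite[Section 3]{PD}. He linked successive phases by cuts, and used generating functions to write the last phase as a geometric sequence convolved with the tails of the preceding phase. Our formula (\ref{busy}) has the same shape.

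In this paper, we replace the balance equations by one identity, valid for every state-dependent joining rule. In the observable queue we then write down a single sequence for the vacation tails, chosen so that the empty state and the threshold state obey the same relation as the states between them. The busy-period probabilities follow from a first-order recursion. No linear system has to be solved, and the only constant left to determine is the normalizing one. The only outside fact needed is the standard uniqueness criterion for stationary distributions.

Section 2 describes the model and proves the identity. Section 3 treats the observable queue and then converts the answer into the notation of \cite{YHWL}. Section 4 treats the partially observable queue, and Section 5 concludes.

\section{Description of the model}

Write $\bar x=1-x$. The model of \cite{YHWL} has four parameters in $(0,1)$, each a probability per slot: $p$ for an arrival, $\mu_b$ for a service completion in a regular busy period, $\mu_\nu$ for a service completion in a working vacation, and $\theta$ for the end of a vacation. We put
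\[
\beta=\theta/\bar\theta,\qquad \mu_0=\mu_\nu,\qquad \mu_1=\mu_b .
\]
A state $(n,j)$ consists of the number $n$ of customers and the state $j$ of the server, with $j=0$ for a vacation and $j=1$ for a busy period. The state space is
\[
\Omega=\{(0,0)\}\cup\{(n,j):n\ge1,\ j=0,1\}.
\]
A customer who finds the state $(n,j)$ joins with a given probability $q_{nj}\in[0,1]$. One transition of the chain consists of two steps.

\medskip
\noindent(1) The number of customers rises by one with probability $u_{nj}$, falls by one with probability $d_{nj}$, and otherwise stays the same. Here $u_{00}=pq_{00}$, $d_{00}=0$, and
\[
u_{nj}=pq_{nj}\bar\mu_j,\qquad d_{nj}=(1-pq_{nj})\mu_j,\qquad n\ge1 .
\]
(2) If the system is now empty, the new state is $(0,0)$. Otherwise a busy period continues, and a vacation turns into a busy period with probability $\theta$.

\medskip
For the strategies of Sections 3 and 4, these rules give the transition matrices $\widetilde{\mathbf P}$ and $\mathbf P$ of \cite{YHWL}. Since $d_{nj}>0$ for $n\ge1$, the state $(0,0)$ is accessible from every state. A countable Markov chain with such a state has at most one stationary distribution, so it suffices to exhibit one.

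\begin{lemma}\label{lem:cut}
Let $\pi=(\pi_{nj})$ be a non-negative summable vector on $\Omega$, and let $T_n=\sum_{k\ge n}\pi_{k0}$. Then $\pi$ is invariant if and only if
\begin{equation}\label{cut}
u_{n-1,0}\pi_{n-1,0}-d_{n0}\pi_{n0}
=\beta T_n
=d_{n1}\pi_{n1}-u_{n-1,1}\pi_{n-1,1}
\end{equation}
for all $n\ge1$, where terms involving $\pi_{01}$ are read as zero.
\end{lemma}

\begin{proof}
Denote the left and right members of (\ref{cut}) by $F_n$ and $G_n$. A transition conserves the total mass. Hence $\pi$ is invariant exactly when the mass of each set $\Omega_{nj}=\{(k,j):k\ge n\}$, $n\ge1$, $j=0,1$, is unchanged. Step (1) adds $F_n$ to the mass of $\Omega_{n0}$ and subtracts $G_n$ from that of $\Omega_{n1}$. Step (2) then moves the mass $\theta(T_n+F_n)$ from $\Omega_{n0}$ to $\Omega_{n1}$. So the condition is $F_n=\theta(T_n+F_n)=G_n$, which is (\ref{cut}).
\end{proof}

\section{The observable queues}

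Here customers see both $n$ and $j$ and follow a threshold strategy $(n_e(0),n_e(1))=(m,N)$, where $m,N\ge0$ are integers. That is, $q_{nj}=1$ if $n\le n_e(j)$ and $q_{nj}=0$ otherwise. Put
\[
u=p\bar\mu_\nu,\qquad d=\bar p\mu_\nu,\qquad \alpha=\frac{p\bar\mu_b}{\bar p\mu_b},
\]
and consider the quadratic equation
\begin{equation}\label{quad}
(u-dx)(1-x)=\beta x .
\end{equation}
The left side exceeds the right at $x=0$ and for large $x$, and is smaller at $x=1$. So the roots satisfy $x_1>1>x_2>0$. For all integers $n$ define
\begin{equation}\label{tau}
\tau_n=(p+\bar px_1)x_2^{\,n-m-1}-(p+\bar px_2)x_1^{\,n-m-1},\qquad
\delta_n=\tau_n-\tau_{n+1}.
\end{equation}
The sequence $\tau_n$ is strictly decreasing, so $\delta_n>0$. Moreover,
\begin{equation}\label{two}
u\delta_{n-1}-d\delta_n=\beta\tau_n,\qquad \bar p\,\delta_{m+1}=\tau_{m+1}.
\end{equation}
The first relation is (\ref{quad}) applied to each term of $\tau_n$. The second says that $p\tau_{m+1}+\bar p\tau_{m+2}=0$, which holds because the two terms of (\ref{tau}) contribute $(p+\bar px_1)(p+\bar px_2)$ with opposite signs.

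We first choose the vacation probabilities. For a constant $c>0$, let
\begin{equation}\label{vac}
\pi_{00}=c\bar\mu_\nu\delta_0,\qquad
\pi_{n0}=c\delta_n\quad(1\le n\le m),\qquad
\pi_{m+1,0}=c\bar p\,\delta_{m+1},
\end{equation}
and $\pi_{n0}=0$ for $n>m+1$. By the second relation in (\ref{two}), the tails telescope:
\begin{equation}\label{tails}
T_n=c\tau_n\quad(1\le n\le m+1),\qquad T_n=0\quad(n>m+1).
\end{equation}
Since $u_{00}=p$ and $d_{m+1,0}=\mu_\nu$, the factors $\bar\mu_\nu$ and $\bar p$ in (\ref{vac}) make the left member of (\ref{cut}) equal to $c(u\delta_{n-1}-d\delta_n)$ for all $1\le n\le m+1$, both ends included. By (\ref{two}) this is $\beta T_n$. For $n>m+1$ both sides vanish, as $u_{m+1,0}=0$. Thus the first equality in (\ref{cut}) holds.

Next we choose the busy-period probabilities. In terms of $w_n=d_{n1}\pi_{n1}$, with $w_0=0$, the second equality in (\ref{cut}) reads
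\begin{equation}\label{rec}
w_n=\alpha w_{n-1}+\beta T_n\quad(1\le n\le N+1),\qquad
w_n=\beta T_n\quad(n>N+1).
\end{equation}
Its solution is
\begin{equation}\label{busy}
\pi_{n1}=
\begin{cases}
\displaystyle\frac{\beta}{d_{n1}}\sum_{k=1}^{n}\alpha^{n-k}T_k, & 1\le n\le N+1,\\[3mm]
\beta T_n/\mu_b, & n>N+1,
\end{cases}
\end{equation}
where $d_{n1}=\bar p\mu_b$ for $n\le N$ and $d_{N+1,1}=\mu_b$.

The vector $\pi$ is non-negative, non-zero, finitely supported and proportional to $c$. By Lemma~\ref{lem:cut} it is invariant. This proves the main theorem.

\begin{theorem}\label{thm:obs}
Let $p,\mu_b,\mu_\nu,\theta\in(0,1)$, and let the customers of the observable queue follow the threshold strategy $(m,N)$, where $m,N\ge0$ are any integers. Then the stationary distribution is unique and is given by \eqref{vac}, \eqref{tails} and \eqref{busy}, with $c$ chosen to make the total mass $1$.
\end{theorem}

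The rest of this section only translates Theorem~\ref{thm:obs} into the form of \cite[Theorem 3.1]{YHWL}. That statement assumes $\alpha<1$. It also presupposes $m<N$, through its transition matrix, and $\alpha\ne x_2$, through a denominator. To restate its constants, put $b=\bar p\mu_b$, $s=1-\bar\theta\bar\mu_\nu=\bar\theta(\beta+\mu_\nu)$, and
\begin{gather*}
f(x)=(\theta+\bar\theta u)x-\bar\theta dx^2,\qquad
h(x)=\frac{\theta[(x-1)(dx-u)+x]}{b(x-1)(\alpha-x)},\\
g(x)=\bigl[(\theta+\bar\theta u+\bar\theta d)s-\bar\theta^2\mu_\nu u\bigr]x^m-\bar\theta us\,x^{m-1},\\
\Delta=f(x_2)g(x_1)-f(x_1)g(x_2).
\end{gather*}
With tildes omitted, the constants of \cite{YHWL} are
\begin{gather*}
A_1=-\bar\theta b\pi_{11}g(x_2)/\Delta,\qquad B_1=\bar\theta b\pi_{11}g(x_1)/\Delta,\\
C_1=h(x_1)A_1,\qquad D_1=h(x_2)B_1,\qquad B_3=\alpha^{-m-1}\pi_{m+1,1},\\
A_2=\frac{\bar\theta b\pi_{11}-b(S_2-\alpha S_1)-E}{b(1-\alpha)},\qquad
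B_2=\frac{b(S_2-S_1)+E-b(\alpha-\theta)\pi_{11}}{b\alpha(1-\alpha)},
\end{gather*}
where we abbreviate
\[
X_n=A_1x_1^n+B_1x_2^n,\qquad S_n=C_1x_1^n+D_1x_2^n,\qquad E=\theta[(1-u)X_1+dX_2].
\]
Finally let $Y_n=A_2+B_2\alpha^n+S_n$.

\begin{corollary}[Theorem 3.1 of \cite{YHWL}, with a misprint corrected]\label{cor:old}
If $0\le m<N$, $\alpha<1$ and $\alpha\ne x_2$, the stationary distribution satisfies
\begin{gather*}
\pi_{00}=\frac dpX_1+\frac bp\pi_{11},\qquad
\pi_{n0}=X_n,\quad \pi_{n1}=Y_n\quad(1\le n\le m),\\
\pi_{m+1,0}=\frac{\bar\theta u}{s}X_m,\qquad
\pi_{m+1,1}=\alpha Y_m+\frac{\theta u}{bs}X_m,\\
\pi_{n1}=B_3\alpha^n\quad(m+2\le n\le N),\qquad
\pi_{N+1,1}=\bar p\alpha^{N-m}\Bigl(\alpha Y_m+\frac{\theta u}{bs}X_m\Bigr).
\end{gather*}
All other probabilities vanish, and $\pi_{11}$ is fixed by normalization. In addition, $A_2=0$ and $B_2=-(C_1+D_1)$.
\end{corollary}

\begin{proof}
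A root $x$ of (\ref{quad}) satisfies $(\beta+u+d)x-u=dx^2$ and $u-dx=\beta x/(1-x)$. Therefore
\begin{gather*}
f(x)=\bar\theta(u-dx)=\frac{\theta x}{1-x},\qquad h(x)=\frac{\beta x}{b(1-x)(x-\alpha)},\\
g(x)=\bar\theta^2\mu_\nu x^m(\beta\bar px+dx-u)=-\theta\bar\theta\mu_\nu\,\frac{x^{m+1}(p+\bar px)}{1-x},
\end{gather*}
and
\[
\Delta=-\frac{\theta^2\bar\theta\mu_\nu(x_1x_2)^{m+1}\tau_1}{(1-x_1)(1-x_2)}\ne0 .
\]
By (\ref{busy}), $b\pi_{11}=\beta c\tau_1$. So normalizing $\pi_{11}$ is the same as normalizing $c$, and
\[
A_1=-c(p+\bar px_2)(1-x_1)x_1^{-m-1},\qquad
B_1=c(p+\bar px_1)(1-x_2)x_2^{-m-1}.
\]
It follows that, for all $n$,
\begin{equation}\label{dict}
X_n=c\delta_n,\qquad b(S_n-\alpha S_{n-1})=\beta c\tau_n .
\end{equation}
By (\ref{two}) and (\ref{dict}),
\[
E=\theta c(\delta_1-\beta\tau_2)=\theta c\tau_1-\beta c\tau_2=\bar\theta b\pi_{11}-b(S_2-\alpha S_1).
\]
Hence $A_2=0$ and $B_2=(\pi_{11}-S_1)/\alpha=-S_0$. Thus $Y_0=0$, and by (\ref{dict}) the sequence $bY_n$ obeys (\ref{rec}) for $1\le n\le m+1$. So $Y_n=\pi_{n1}$ in that range.

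The formula for $\pi_{n0}$, $1\le n\le m$, is now (\ref{vac}). Taking $n=1$ and $n=m+1$ in (\ref{two}) gives
\[
p\pi_{00}=dX_1+b\pi_{11},\qquad uX_m=(\beta+\mu_\nu)\pi_{m+1,0},
\]
which are the formulas for $\pi_{00}$ and $\pi_{m+1,0}$. The last three formulas are (\ref{rec}) for $m+1\le n\le N+1$, because $\beta T_{m+1}=\theta uX_m/s$ and the later tails vanish.
\end{proof}

\begin{remark}
In the formula for $\pi_{N+1,1}$, the statement in \cite{YHWL} has the exponent $m+1$ in place of $m$, so that $Y_{m+1}$ appears instead of $Y_m$. This is a misprint: the derivation there contains the correct relation $\pi_{N+1,1}=\bar p\alpha^{N-m}\pi_{m+1,1}$. The correction is necessary. For $p=\mu_\nu=1/2$ and $\theta=1/9$ the roots are $x_1=2$ and $x_2=1/2$. With $\mu_b=3/4$ and $(m,N)=(2,5)$ we get $(\tau_1,\tau_2,\tau_3)=(93,42,12)/16$, so $Y_2=73c/48$ while $Y_3=109c/144$.

If instead $\mu_b=2/3$, then $\alpha=x_2=1/2$ and $D_1$ is undefined, although $\alpha<1$ and $\mu_\nu<\mu_b$. Theorem~\ref{thm:obs} covers this case without change.
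\end{remark}

\section{The partially observable queue}

Now customers see only the state of the server and follow a mixed strategy $(q(0),q(1))\in[0,1]^2$, so that $q_{nj}=q(j)$. In this section put
\[
p(j)=pq(j),\qquad u=p(0)\bar\mu_\nu,\qquad d=\overline{p(0)}\mu_\nu,\qquad
\widetilde\alpha=\frac{p(1)\bar\mu_b}{\overline{p(1)}\mu_b}.
\]
With these values of $u$ and $d$, the smaller root of (\ref{quad}) is
\[
r=\frac{\beta+u+d-\sqrt{(\beta+u+d)^2-4ud}}{2d}.
\]
Comparing the two sides of (\ref{quad}) at $0$ and $1$ shows that $0\le r<1$. We use the convention $0^0=1$.

\begin{theorem}[Theorem 4.1 of \cite{YHWL}]\label{thm:part}
Let the customers of the partially observable queue follow the mixed strategy $(q(0),q(1))$, and suppose that $\widetilde\alpha<1$. Then the unique stationary distribution is
\begin{align*}
\pi_{00}&=K[\theta+\bar\theta d(1-r)],\\
\pi_{n0}&=Kp(0)\bar\theta(1-r)r^{n-1}, && n\ge1,\\
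\pi_{n1}&=\frac{Kp(0)\theta}{\overline{p(1)}\mu_b}\sum_{k=0}^{n-1}r^k\widetilde\alpha^{\,n-1-k}, && n\ge1,
\end{align*}
where
\[
K^{-1}=\theta+\bar\theta d(1-r)+p(0)\bar\theta
+\frac{p(0)\theta}{\overline{p(1)}\mu_b(1-r)(1-\widetilde\alpha)} .
\]
\end{theorem}

\begin{proof}
Summing the geometric series shows that $\pi$ has total mass $1$ and that $\beta T_n=Kp(0)\theta r^{n-1}$ for $n\ge1$. For $n=1$ the left member of (\ref{cut}) is $p(0)\pi_{00}-d\pi_{10}=Kp(0)\theta$. For $n\ge2$ it is
\[
Kp(0)\bar\theta r^{n-2}(1-r)(u-dr)=Kp(0)\theta r^{n-1},
\]
by (\ref{quad}). For every $n\ge1$ the right member is
\[
\overline{p(1)}\mu_b(\pi_{n1}-\widetilde\alpha\pi_{n-1,1})=Kp(0)\theta r^{n-1}.
\]
Lemma~\ref{lem:cut} completes the proof.
\end{proof}

The unobservable queue is the case $q(0)=q(1)$, and the queue without balking studied in \cite{TML} is the case $q(0)=q(1)=1$.

\section{Conclusions}

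We have derived both stationary distributions of \cite{YHWL} from the identity (\ref{cut}): the observable one for all non-negative thresholds, and the partially observable one when $\widetilde\alpha<1$. In each case the vacation tails are explicit, and they determine the busy-period probabilities through a first-order recursion. As in the two original theorems, the strategy is taken as given, so the proofs do not depend on how equilibrium strategies are computed.

Lemma~\ref{lem:cut} holds for arbitrary joining probabilities. It may therefore also be useful for randomized thresholds, or for customers who see the queue length but not the state of the server.

\end{document}
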